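# Functional Privacy of Networks with Meromorphic Self-Dynamics or Leaky tanh Units: An Exact Blocking Criterion for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network, blocking a few nodes from measurement can hide a functional of the state, because signals cancel before they reach the other nodes. This paper determines which cancellations survive nonlinearity. We study $\dot x=Ax+Wg(x)+Bu$, with a known analytic input, in two settings. In the first, $W$ is diagonal and $g$ is any non-affine meromorphic function. In the second, $W$ is arbitrary, $g$ is a periodic meromorphic function with a pole, such as $\tanh$, and each nonlinear node has a nonzero row in $A$. For every choice of weights, we prove that the unobservable directions at almost every state form one fixed subspace. It is the unobservable subspace of the linear part after each nonlinear node that affects a sensor has, recursively, been made a sensor. A functional either varies along this subspace and is hidden at every state, or is determined up to countably many values at almost every state. This gives a polynomial-time algorithm for minimum blocking when $A$ is diagonalizable with known eigenvectors and bounded multiplicities. For analytic nodes coupled through scalar signals, we also characterize the node dynamics for which paths to the sensors guarantee generic local observability, for all weights and all but a discrete set of coupling gains.

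**Index Terms.** Observability blocking, functional privacy, nonlinear networks, recurrent neural networks.

## I. Introduction

One way to keep information about a networked system private is to make it unobservable. This has been pursued by removing measurements [1], [2], by perturbing released data [3], and by designing feedback [4], [5]. Zhang, Cheng and Xia [1] asked for the fewest nodes that must be blocked from measurement to hide a functional $Fx$. They proved NP-hardness and gave an exact algorithm for diagonalizable systems with bounded eigenvalue multiplicities.

All these works concern linear dynamics. In a strongly connected network, a blocked node stays hidden only if its influence cancels exactly at the measured nodes. Such cancellations come from special weights, for instance identical agents with equal couplings. Physical networks have these regularities, but some of their variables also act nonlinearly. A nonlinear term might destroy the cancellation, leave it intact, or bend the hidden subspace into a curved hidden manifold. The usefulness of blocking depends on which of these occurs.

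Existing nonlinear theory does not settle this question. The rank condition of Hermann and Krener [6] requires a symbolic computation for each system. Graphical conditions are necessary [7], and are sufficient for generic dynamics [8], [9]; see [10] for structural functional observability. Genericity, however, discards exactly the networks in which cancellation provides privacy. Symmetric nonlinear networks were examined numerically and by representation theory in [11].

The closest result we know is due to Albertini and Sontag [12]. They characterized observability of recurrent neural networks through invariant coordinate subspaces. Their conclusion is global, but their observer chooses the input, and the input matrix must have nonzero rows that are distinct up to sign. An eavesdropper only listens to one trajectory.

This paper makes three contributions.

1. For the two classes in Assumption 1, with any set of nonlinear nodes and *all* weights, we determine the unobservable directions at almost every state (Theorem 1). They form a constant subspace, so curved hidden manifolds do not occur generically. This yields an exact privacy criterion, in which a countable ambiguity does not count as protection (Theorem 2). The classes include linear networks, linearly coupled FitzHugh–Nagumo networks and leaky $\tanh$ networks.
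2. Under the spectral assumptions of [1], we solve the minimum blocking problem for these networks in polynomial time (Theorem 3).
3. For analytic nodes of any dimension, coupled through scalar signals, we identify the property of a node that rules out cancellation for all weights and all but a discrete set of coupling gains (Theorem 4).

The proof follows fast complex trajectories, along which the nonlinear nodes decouple and can be shifted in time independently. Some ingredients have precedents. The subspace has the form of the unobservable subspace of a bilinear system [13]. Complex singularities were used to identify feedforward networks in [14]. Expansion along shortest paths is familiar for matrices with a large diagonal; see, e.g., [15, Prop. 3.6].

Section II formulates the problem, Section III states the criterion, and Section IV proves it. Section V gives the algorithm and Section VI treats general nodes. Examples and conclusions follow.

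*Notations:* We write $[n]=\{1,\dots,n\}$ and $e_i$ for the $i$th unit vector. The matrix $I_{\mathcal T}$ has rows $e_i^\top$, $i\in\mathcal T$. The support of a subspace is the union of the supports of its vectors. With $\partial=d/ds$, an *exponential polynomial* is a solution of $P(\partial)v=0$ for some nonzero polynomial $P$.

## II. Problem Formulation

Consider the network
$$\dot x=Ax+\sum_{p\in\mathcal N}We_p\,g(x_p)+Bu(t),\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$ and real matrices $A=[a_{ij}]$, $W=[w_{ij}]$, $B$, $C$. The set $\mathcal N$ of *nonlinear nodes* indexes the nonzero columns of $W$. The function $g$ is meromorphic on $\mathbb C$ and real on $\mathbb R$. We consider only states at which no $x_p$, $p\in\mathcal N$, is a pole of $g$. The input is fixed and analytic near $t=0$, and may be zero. The graph has an edge $j\to i$ if $a_{ij}\ne0$ or $w_{ij}\ne0$.

**Assumption 1.** One of the following holds.

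- **(A)** $W$ is diagonal and $g$ is not affine.
- **(B)** $g$ has a pole and a nonzero complex period, and $e_p^\top A\ne0$ for all $p\in\mathcal N$.

Case (A) allows polynomial, rational, exponential, sinusoidal or $\tanh$ self-dynamics at any subset of the nodes. Case (B) covers recurrent networks with $\tanh$ or logistic units and nonzero leak rates. Node-dependent slopes and offsets inside $g$ can be removed by a change of coordinates.

The adversary knows the model and the input, and records $y$. Two initial states are *equivalent* if their outputs agree on some interval $[0,t_f)$. The confidential quantity is $z=Fx$, with $F\ne0$.

**Definition 1.** The functional $z$ is *protected* if, for a set of initial states $x$ of positive measure, the states $x'$ equivalent to $x$ give uncountably many values $Fx'$.

For $W=0$ this agrees with the definition in [1]. For nonlinear networks, it does not regard a discrete list of candidates as protection. Entry-wise protection means that each row of $F$ is protected.

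Blocking a set $\mathcal S\subseteq[n]$ sets the corresponding columns of $C$ to zero. The output is then a function of the states in $\mathcal T=[n]\setminus\mathcal S$, so the worst case is $C=I_{\mathcal T}$.

**Problem 1.** Find a smallest $\mathcal S$ such that $z$ is protected when $C=I_{[n]\setminus\mathcal S}$.

## III. Functional Observability

Let $M_p=We_pe_p^\top$. The variational equation along a trajectory is
$$\dot\delta=\Big(A+\sum_{p\in\mathcal N}g'(x_p(t))M_p\Big)\delta.\tag{2}$$
For an initial state $x$, let $\mathcal K(x)$ be the space of all $\delta(0)$ with $C\delta(t)\equiv0$. It is the kernel of the *observability matrix*, whose rows are the gradients of $y(0),\dot y(0),\dots$ with respect to $x$.

Let $\mathcal H$ be the largest subspace of $\ker C$ that is invariant under $A$ and all the $M_p$. It can be computed by the following *exposure rule*. Start with $\hat C=C$. Whenever some $p\in\mathcal N$ not yet used satisfies $\hat CA^kWe_p\ne0$ for some $0\le k<n$, append the row $e_p^\top$ to $\hat C$.

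**Proposition 1.** (i) States that differ by an element of $\mathcal H$ are equivalent. (ii) When the exposure rule stops, $\mathcal H$ is the unobservable subspace of $(A,\hat C)$.

*Proof.* (i) Let $f(t,x)$ be the right side of (1), and let $v\in\mathcal H$. If $v_p\ne0$, then $We_p=M_pv/v_p\in\mathcal H$. Hence $f(t,x+v)-f(t,x)\in\mathcal H$. The difference of two solutions therefore stays in $\mathcal H\subseteq\ker C$ if it starts there.

(ii) Suppose $\mathcal H\subseteq\ker\hat C$ and the rule selects $p$. Then $We_p\notin\mathcal H$, so $v_p=0$ for all $v\in\mathcal H$. By induction, $\mathcal H$ lies in the final unobservable subspace. Conversely, that subspace is $A$-invariant, is annihilated by $M_p$ for each selected $p$, and contains $We_p$ for every other $p$. It therefore lies in $\mathcal H$. $\square$

Our main result states that nothing else is hidden.

**Theorem 1.** Let $A,W,B,C,g$ and $u$ be as in Section II, subject only to Assumption 1. Then $\mathcal K(x)=\mathcal H$ for almost every $x\in\mathbb R^n$. More precisely, some minor of order $n-\dim\mathcal H$ of the observability matrix is nonzero almost everywhere.

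The proof is in Section IV. We first derive the privacy criterion.

**Theorem 2.** Suppose Assumption 1 holds.

1. If $F\mathcal H\ne\{0\}$, then at every initial state uncountably many values of $Fx(0)$ are consistent with the output.
2. If $F\mathcal H=\{0\}$, then at almost every initial state only countably many values are consistent with the output.

Thus $z$ is protected if and only if the linear triple $(A,\hat C,F)$ is not functionally observable.

*Proof.* Part 1 follows from Proposition 1(i). For part 2, let $n'=n-\dim\mathcal H$. By Proposition 1(i), the derivatives of $y$ at $t=0$ are analytic functions on an open subset of $\mathbb R^n/\mathcal H$. By Theorem 1, some $n'$ of them form a map $\Phi$ that is a local diffeomorphism outside a null set.

The critical values of $\Phi$ form a null set by Sard's theorem, and hence so does their preimage. Every other fiber of $\Phi$ consists of isolated points. So, for almost every $x$, the states equivalent to $x$ lie in countably many cosets of $\mathcal H$, and $F$ is constant on each coset. The last assertion follows from Proposition 1(ii). $\square$

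**Remark 1.** The hypotheses cannot simply be dropped. Each of the following three-node systems has $\mathcal H=\{0\}$, but its observability matrix has rank at most two.

- *Real-analytic but not meromorphic $g$:* $\dot x_i=\sqrt{1+x_i^2}$ and $y=x_1+x_2+x_3$. Here $y$ is a combination of $e^t$ and $e^{-t}$.
- *Polynomial $g$ with non-diagonal $W$:* $\dot x_1=-x_1$, $\dot x_2=-x_2$, $\dot x_3=x_1^2+x_2^2$ and $y=x_3$.
- *Zero rows in case (B):* $\dot x_1=\dot x_2=0$, $\dot x_3=\tanh x_1+\tanh x_2$ and $y=x_3$.

## IV. Rank Analysis

In this section, signals are germs of holomorphic functions at $s=0$. For a finite-dimensional space $V$ of germs and small real $\tau$, put $V^\tau=\{v(\cdot+\tau):v\in V\}$.

### A. Time shifts prevent cancellation

**Lemma 1.** For every finite-dimensional space $U$ of germs there is a nonzero polynomial $P$ with the following property. If $V$ is finite-dimensional and $V^\tau\cap U\ne\{0\}$ for all small real $\tau$, then $V$ contains a nonzero solution of $P(\partial)v=0$.

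*Proof.* The $\mathbb C[\partial]$-module $M$ generated by $U$ is finitely generated. Let $P\neq 0$ annihilate its torsion submodule $M_0$. The quotient $M/M_0$ is free, so we may regard its elements as vectors of polynomials in $\partial$.

Take bases $\{u_i\}$ of $U$ and $\{v_j\}$ of $V$. Comparing Taylor coefficients in
$$\sum_i\lambda_iu_i(s)=\sum_j\theta_jv_j(s+\tau)$$
gives a linear system for $(\lambda,\theta)$ with coefficients analytic in $\tau$. On an interval where its rank is maximal, Cramer's rule gives a nonzero solution analytic in $\tau$. Let $u_\tau\ne0$ be the common value of the two sides. The right side shows that
$$(\partial_\tau-\partial)^ku_\tau\in V^\tau\qquad\text{for all }k\ge0.$$

Suppose the image of $u_\tau$ in $M/M_0$ is not always zero, and fix $\tau$ at which its degree $e$ is largest. The $\tau$-derivatives of the image have degree at most $e$. So the image of $(\partial_\tau-\partial)^ku_\tau$ has degree exactly $e+k$. This gives infinitely many independent elements of $V^\tau$, which is impossible. Hence $u_\tau\in M_0$, and $v=\sum_j\theta_j(\tau)v_j$ is the required solution. $\square$

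A family $V(\tau)$ of finite-dimensional spaces, with $\tau$ in any parameter set, is *movable* if for every finite-dimensional $U$ some member satisfies $V(\tau)\cap U=\{0\}$. By Lemma 1, the small shifts of $V$ form a movable family whenever $V$ contains no nonzero exponential polynomial.

A *Volterra operator* has the form $(\Gamma v)(s)=\int_0^sk(s,s')v(s')\,ds'$, where $k$ is holomorphic near $(0,0)$ and may be vector-valued. We call $k(\cdot,0)$ its *initial kernel*. Exchanging the order of integration proves the following composition rule. If $G$ is a multiplication operator plus a Volterra operator, then $G\Gamma$ is a Volterra operator with initial kernel $G[k(\cdot,0)]$.

**Lemma 2.** Let $V_0$ be a finite-dimensional space of vector-valued germs, and let $V_1(\tau_1),\dots,V_m(\tau_m)$ be movable families of spaces of scalar germs. For $0\le r<p\le m$, let $\Gamma_{rp}$ be a Volterra operator with initial kernel $k_{rp}\in V_r$. Assume that $\Gamma_{0p}$ is fixed and that $\Gamma_{rp}$ depends only on $\tau_r$ for $r\ge1$. Assume also that each $p\ge1$ has an $r<p$ with $k_{rp}\ne0$ for all parameter values.

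Then the parameters can be chosen so that the equations
$$\sigma_r=v_r+\sum_{p>r}\Gamma_{rp}\sigma_p,\quad v_r\in V_r\quad(0\le r\le m),\qquad\sigma_0=0\tag{3}$$
force $v_0=\dots=v_m=0$.

*Proof.* First, a Volterra operator with $k\not\equiv0$ has a finite-dimensional null space. To see this, take a nonzero component of $k$, with lowest homogeneous part $\sum_ic_is^{e-i}s'^{\,i}$. If $v=s^j+\cdots$, the coefficient of $s^{e+j+1}$ in that component of $\Gamma v$ is $\sum_ic_i/(i+j+1)$. This is nonzero for all large $j$. Hence the nonzero elements of the null space vanish to bounded order at $0$.

Put $R_0=\mathrm{id}$ and $R_p=\sum_{r<p}R_r\Gamma_{rp}$. Then $\sigma_0=\sum_pR_pv_p$, and $R_p$ depends only on $\tau_1,\dots,\tau_{p-1}$. Suppose these parameters have been chosen so that
$$(v_0,\dots,v_{p-1})\mapsto\sum_{r<p}R_rv_r$$
is injective, and let $Y$ be its image. The initial kernel of $R_p$ is $\sum_{r<p}R_rk_{rp}$, which is nonzero by injectivity. Thus $R_p^{-1}(Y)$ is finite-dimensional. Choose $\tau_p$ with $V_p(\tau_p)\cap R_p^{-1}(Y)=\{0\}$. Injectivity then extends to $v_p$, and induction completes the proof. $\square$

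### B. Local models of the nonlinearity

We use the following form of the Wiman–Valiron theorem [16]. If $g$ is transcendental and entire, there are points $\alpha_k\to\infty$ with $|g(\alpha_k)|=\max_{|x|=|\alpha_k|}|g(x)|$, and numbers $\nu_k\to\infty$, such that
$$g(\alpha_k+\alpha_k\xi/\nu_k)/g(\alpha_k)\to e^\xi$$
locally uniformly on $\mathbb C$.

**Lemma 3.** If $g$ is meromorphic and not affine, there are complex sequences $\alpha_k$, $\beta_k\ne0$ and $\varepsilon_k\ne0$ such that
$$\varepsilon_k\to0,\qquad(1+|\alpha_k|)\frac{\varepsilon_k}{\beta_k}\to0,\qquad\frac{\varepsilon_k}{\beta_k}\,g(\alpha_k+\beta_k\xi)\to g_*(\xi)$$
locally uniformly for $\xi\ne0$. Here $g_*(\xi)$ is either $e^\xi$ or $\xi^d$ with $d\in\mathbb Z\setminus\{0,1\}$.

*Proof.* If $g(x)\sim c(x-\alpha)^d$ at a pole $\alpha$, take $\alpha_k=\alpha$, $\beta_k\to0$ and $\varepsilon_k=\beta_k^{1-d}/c$. If $g$ is a polynomial with leading term $cx^d$, take $\alpha_k=0$, $\beta_k\to\infty$ and the same formula for $\varepsilon_k$.

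Otherwise $g$ is transcendental and entire. Take the Wiman–Valiron points, $\beta_k=\alpha_k/\nu_k$ and $\varepsilon_k=\beta_k/g(\alpha_k)$. The first two limits hold because the maximum modulus of $g$ grows faster than any power. $\square$

**Lemma 4.** Let $g_*$ be as in Lemma 3 and $\gamma\ne0$. Let $\eta$ be a nonconstant solution of $\eta'=\gamma g_*(\eta)+\mu$, with $\mu$ constant, and put $Q=\gamma g_*'(\eta)$. Suppose an exponential polynomial $h$ satisfies $h'-Qh=\psi$, where $\psi$ is a polynomial, and $\psi=0$ if $\mu=0$. Then $h=0$.

*Proof.* If $\mu=0$, then $h$ is a multiple of $\eta'$. That function is a nonzero multiple of $(s-s_0)^{d/(1-d)}$, or of $(s-s_0)^{-1}$ in the exponential case. The exponent is negative, so $\eta'$ is not entire, and $h=0$.

Let $\mu\ne0$ and $g_*=\xi^d$ with $d\ne2$. If $h\ne0$, then $Q=(h'-\psi)/h$ is meromorphic on $\mathbb C$. The identity
$$\frac{\mu}{\eta}=\frac{Q'}{(d-1)Q}-\frac Qd$$
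shows that $\eta$ is too. By uniqueness of solutions, $\eta$ omits every zero of $\gamma\xi^d+\mu$. For $d\ge3$ there are at least three such zeros. For $d\le-1$ there is at least one, and $\eta$ also omits $0$ and $\infty$, since at these values exactly one side of its differential equation would have a pole. Both cases contradict Picard's theorem.

Finally, let $\mu\ne0$ and $g_*=\xi^2$ or $g_*=e^\xi$. Solving the equation shows that $E=1/\eta'$ equals
$$\mu^{-1}\cos^2\big(\sqrt{\gamma\mu}\,(s-s_0)\big)\qquad\text{or}\qquad\mu^{-1}\big(1-e^{\mu(s-s_0)}\big),$$
respectively. In both cases $E$ is entire, has a zero $s_*$, and has a period $\Omega$ over which its integral is nonzero. Since $E'=-QE$, we have $(Eh)'=E\psi$. The entire function $Eh$ vanishes on $s_*+\mathbb Z\Omega$, so
$$\int_{s_*}^{s_*+\Omega}E(s)\,\psi(s+j\Omega)\,ds=0\qquad\text{for all }j\in\mathbb Z.$$
If $\psi\ne0$, the left side is a polynomial in $j$ with nonzero leading coefficient. Hence $\psi=0$. Then $Eh$ is constant and vanishes at $s_*$, so $h=0$. $\square$

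### C. Proof of Theorem 1

Proposition 1 gives $\mathcal H\subseteq\mathcal K(x)$. The entries of the observability matrix are meromorphic on $\mathbb C^n$, and a nonzero meromorphic function is nonzero almost everywhere on $\mathbb R^n$. It therefore suffices to find one complex state $x$ with $\dim\mathcal K(x)\le\dim\mathcal H$. We complexify all subspaces.

*Step 1: Integral equations.* Append integrators driven by $Cx$, and measure their states instead of $y$. This preserves Assumption 1 and replaces $\mathcal K(x)$ and $\mathcal H$ by their products with $\{0\}$. We may thus assume $C=I_{\mathcal T}$ with $\mathcal T\cap\mathcal N=\emptyset$. Write (2) as
$$\dot\delta=L\delta+\sum_{p\in\mathcal N}(b_p\chi_p+e_pq_p\delta_p),$$
with the following definitions.

- In case (A), $L$ is $A$ with the columns in $\mathcal N$ set to zero, $b_p=Ae_p$, $\chi_p=\delta_p$ and $q_p=w_{pp}g'(x_p)$.
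- In case (B), $L=A$, $b_p=We_p$, $\chi_p=g'(x_p)\delta_p$ and $q_p=0$.

Put $q_r=0$ for $r\in\mathcal T$. In case (A), $Le_p=0$ for $p\in\mathcal N$. So in both cases, for $r\in\mathcal T\cup\mathcal N$,
$$\delta_r(t)=e_r^\top e^{Lt}\delta(0)+\int_0^tq_r\delta_r\,dt'+\sum_{p\in\mathcal N}\int_0^te_r^\top e^{L(t-t')}b_p\,\chi_p(t')\,dt'.\tag{4}$$

*Step 2: Depths.* For $r\in\mathcal T\cup\mathcal N$ and $p\in\mathcal N$, let $\ell_{rp}$ be the least $\ell\ge1$ with $e_r^\top L^{\ell-1}b_p\ne0$, and call this nonzero number $m_{rp}$. Set $\ell_{rp}=\infty$ if there is no such $\ell$. Finite values are at most $n$.

Regard $\ell_{rp}$ as the length of an arc from $p$ to $r$. Let $\rho_r$ be the distance from $r$ to $\mathcal T$, and let $\mathcal R=\{r\in\mathcal T\cup\mathcal N:\rho_r<\infty\}$. Then $\rho_p\le\rho_r+\ell_{rp}$. An arc within $\mathcal R$ is *tight* if equality holds. Define
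$$\mathcal H'=\{v:e_r^\top L^jv=0\text{ for all }r\in\mathcal R,\ j\ge0\}.$$

This subspace is $L$-invariant, and its vectors vanish on $\mathcal R$. For $p\in\mathcal N\setminus\mathcal R$ it contains $b_p$, and in case (A) it also contains $e_p$. Hence it is invariant under $A$ and every $M_p$, so $\mathcal H'\subseteq\mathcal H$. We will find a state with $\mathcal K(x)\subseteq\mathcal H'$.

*Step 3: Fast trajectories.* We construct germs $Q_p$ and numbers $\varepsilon_k\to0$. For any small real parameters $\tau_p$, we then give initial states $x^k$ whose trajectories converge, after rescaling, in the time $s=t/\varepsilon_k$.

In case (A), choose $\zeta$ so that $\mu_p=e_p^\top L\zeta$ is nonzero for every $p\in\mathcal N$ with $e_p^\top L\ne0$. With the sequences of Lemma 3, substitute
$$x_p=\alpha_k+\beta_k\xi_p\quad(p\in\mathcal N),\qquad x_j=\frac{\beta_k}{\varepsilon_k}\xi_j\quad(j\notin\mathcal N).$$
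The rescaled vector field converges locally uniformly, where all $\xi_p\ne0$, to that of
$$\xi_p'=w_{pp}g_*(\xi_p)+\sum_{j\notin\mathcal N}a_{pj}\xi_j,\qquad\xi_j'=0.$$
Fix a nonconstant solution $\eta_p$ of $\eta'=w_{pp}g_*(\eta)+\mu_p$ with $\eta_p(0)\ne0$, and let $Q_p=w_{pp}g_*'(\eta_p)$. Start from $\xi_p(0)=\eta_p(\tau_p)$ and $\xi_j(0)=\zeta_j$. Then, uniformly on a disc about $s=0$,
$$\varepsilon_kq_p(\varepsilon_ks)\to Q_p(s+\tau_p).\tag{5}$$

In case (B), let $\omega$ be a period of $g$ and let $\alpha$ be a point that is not a pole. Choose $\zeta\in\mathbb Z^n$ with $\mu_p=\omega e_p^\top A\zeta\ne0$ for all $p\in\mathcal N$. Put $\varepsilon_k=1/k$ and $x=k\omega\zeta+\xi$. Periodicity gives $\xi'=\omega A\zeta+O(\varepsilon_k)$. Start from $\xi_p(0)=\alpha+\mu_p\tau_p$ for $p\in\mathcal N$, with the other coordinates zero, and let $Q_p(s)=g'(\alpha+\mu_ps)$. Then, uniformly on a disc,
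$$g'(x_p(\varepsilon_ks))\to Q_p(s+\tau_p).\tag{6}$$

*Step 4: The limiting system.* For $p\in\mathcal N$ define an injective operator $G_p$ as follows. In case (A), $G_p\phi$ is the solution of
$$h(s)=\phi(s)+\int_0^sQ_p(s'+\tau_p)h(s')\,ds'.$$
In case (B), $G_p\phi=Q_p(\cdot+\tau_p)\phi$. For $r\in\mathcal T$, let $G_r$ be the identity. Each $G_r$ is a multiplication operator plus a Volterra operator.

Let $\mathcal P_r$ be the space of polynomials of degree less than $n$, with one exception. In case (A), if $r\in\mathcal N$ and $e_r^\top L=0$, let $\mathcal P_r$ be the constants. In that case every finite $\ell_{rp}$ equals $1$. Thus $s^{\ell_{rp}-1}\in\mathcal P_r$ whenever $\ell_{rp}$ is finite.

For $p\in\mathcal N$, the space $G_p\mathcal P_p$ is the shift by $\tau_p$ of a fixed space $V_p$.

- In case (A), $V_p=\{h:h'-Q_ph\in\partial\mathcal P_p\}$. It contains no nonzero exponential polynomial, by Lemma 4.
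- In case (B), $V_p=Q_p\mathcal P_p$. Every nonzero element has infinitely many poles, so none is an exponential polynomial.

By Lemma 1, these families are movable. Consider the system
$$\sigma_r=G_r\Big[\phi_r+\sum_{p\to r\text{ tight}}m_{rp}\int_0^s\frac{(s-s')^{\ell_{rp}-1}}{(\ell_{rp}-1)!}\,\sigma_p(s')\,ds'\Big],\qquad\phi_r\in\mathcal P_r,\quad r\in\mathcal R.\tag{7}$$
Collect $\mathcal T$ into the index $0$, and order the other nodes of $\mathcal R$ by increasing depth. Each of them has a tight arc to an earlier index. The initial kernel of a tight arc is $G_r[m_{rp}s^{\ell_{rp}-1}/(\ell_{rp}-1)!]$, a nonzero element of $G_r\mathcal P_r$.

Lemma 2 therefore applies. Fix the $\tau_p$ so that in (7), the vanishing of $\sigma_r$ for all $r\in\mathcal T$ forces every $\phi_r$ to vanish.

*Step 5: Passing to the limit.* Suppose that for each $k$ there is $\delta(0)\in\mathcal K(x^k)\setminus\mathcal H'$. Writing $\varepsilon=\varepsilon_k$, put
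$$\phi_r^k(s)=\varepsilon^{\rho_r}e_r^\top e^{L\varepsilon s}\delta(0),\qquad h_r^k(s)=\varepsilon^{\rho_r}\delta_r(\varepsilon s),\qquad\sigma_p^k(s)=\varepsilon^{\rho_p}\chi_p(\varepsilon s)$$
for $r\in\mathcal R$ and $p\in\mathcal R\cap\mathcal N$. The $\phi_r^k$ are not all zero. Scale $\delta(0)$ so that the largest of their derivatives at $0$ of order less than $n$ has modulus one.

By the Cayley–Hamilton theorem, each $\phi_r^k$ satisfies a monic linear differential equation of order $n$ whose other coefficients are $O(\varepsilon)$. Along a subsequence, the $\phi_r^k$ thus converge locally uniformly to polynomials $\phi_r$ of degree less than $n$, not all zero. If $e_r^\top L=0$, then $\phi_r^k$ is constant. Hence $\phi_r\in\mathcal P_r$.

For $r\in\mathcal R$, the terms of (4) with $p\notin\mathcal R$ vanish. So (4) becomes
$$h_r^k=\phi_r^k+\int_0^s\varepsilon q_r(\varepsilon s')h_r^k\,ds'+\sum_p\varepsilon^{\rho_r+\ell_{rp}-\rho_p}\int_0^s\Big(m_{rp}\frac{(s-s')^{\ell_{rp}-1}}{(\ell_{rp}-1)!}+O(\varepsilon)\Big)\sigma_p^k\,ds',$$
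where the sum is over $p$ with $\ell_{rp}<\infty$. All exponents of $\varepsilon$ are nonnegative, and they are zero exactly on tight arcs.

Substituting the definition of $\chi_p$ makes this a linear Volterra system of the second kind for the $h_r^k$. By (5) and (6), its data converge uniformly on a disc, and hence so do its solutions. The limit satisfies (7), where $\sigma_r=\lim h_r^k=0$ for $r\in\mathcal T$. Step 4 now forces all $\phi_r=0$, a contradiction.

Thus $\mathcal K(x^k)\subseteq\mathcal H'\subseteq\mathcal H$ for some $k$. $\square$

## V. Algorithms

Problem 1 is NP-hard, since it contains the linear problem of [1]. Theorem 2 shows that the tractable case found there remains tractable.

For $v\in\mathbb C^n$, let $\langle v\rangle$ be the smallest subspace that contains $v$ and is invariant under $A$ and all $M_p$. It is computed by applying these matrices until the dimension stops growing. Call an eigenvector of $A$ *elementary* if its support is inclusion-minimal among the nonzero vectors of its eigenspace.

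**Algorithm 1.**

1. Enumerate the elementary eigenvectors of $A$ up to scaling, as in [1, Algorithm 1].
2. For each such $v$ with $Fv\ne0$, compute the support of $\langle v\rangle$.
3. Return a smallest of these supports.

**Theorem 3.** Suppose Assumption 1 holds, $A$ is diagonalizable with geometric multiplicities at most $k_c$, and its eigenbases are given. Then Algorithm 1 solves Problem 1 in $n^{k_c+O(1)}$ arithmetic operations.

*Proof.* If $\mathcal S$ is the support of $\langle v\rangle$, then $\langle v\rangle$ lies in the complexification of the corresponding $\mathcal H$. By Theorem 2, every candidate is feasible.

Conversely, let $\mathcal S$ be feasible. The rows of $\hat C$ are unit vectors, indexed by some set $\hat{\mathcal T}$. By Proposition 1(ii) and diagonalizability, the complexified $\mathcal H$ is spanned by the eigenvectors that vanish on $\hat{\mathcal T}$. Any eigenvector is a sum of elementary ones with supports inside its own: subtract a multiple of one to cancel a coordinate, and repeat. Hence $\mathcal H$ contains an elementary $v$ with $Fv\ne0$. Then $\langle v\rangle\subseteq\mathcal H$, so the support of $\langle v\rangle$ lies in $\mathcal S$.

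In an eigenspace of dimension $k$, an elementary vector is determined up to scaling by $k-1$ of its zero coordinates. There are thus at most $n^{k_c}$ candidates, and each takes polynomially many operations. $\square$

**Corollary 1.** Suppose that (A) holds with $\mathcal N=[n]$, or that (B) holds with $A$ diagonal. Then $\mathcal S$ protects $z$ if and only if it contains some node $j$ with $Fe_j\ne0$ and all nodes reachable from $j$.

*Proof.* In both cases the exposure rule makes sensors of exactly the nodes with a path to $\mathcal T$. This set contains the in-neighbors of its members. Hence $\mathcal H$ is spanned by the $e_j$ for which $j$ has no path to $\mathcal T$. Apply Theorem 2. $\square$

In these two cases, graph search solves Problem 1 without any spectral assumption.

## VI. General Node Dynamics

Lemmas 1 and 2 also apply to nodes of any dimension, at the price of excluding some values of one scalar gain. Consider
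$$\dot x_i=f_i(x_i)+\kappa\,b_i(x_i)\sum_ja_{ij}c_j(x_j),\qquad y_r=c_r(x_r)\quad(r\in\mathcal T).\tag{8}$$
Each $x_i$ ranges over a connected open subset of $\mathbb R^{n_i}$. The vector fields $f_i$ and $b_i\not\equiv0$ and the scalar function $c_i$ are real-analytic. The *rank condition* means that the observability matrix has full column rank, which implies local observability [6].

**Definition 2.** A node is *filter-observable* if, for every nonzero real polynomial $P$, the isolated system $\dot x_i=f_i(x_i)$ with output $P(d/dt)\,c_i(x_i(t))$ satisfies the rank condition at some state.

A linear node never has this property, since its characteristic polynomial annihilates its output.

**Theorem 4.**

1. Suppose every node is filter-observable and has a path to $\mathcal T$. Then, for any weights $a_{ij}$ and every $\kappa$ outside a discrete subset of $\mathbb R$, network (8) satisfies the rank condition at almost every state.
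2. Suppose a node is not filter-observable. Then a star with sufficiently many copies of it as leaves, each feeding one measured center with unit weight, fails the rank condition at every state and for every $\kappa$.

*Proof.* 1) Let $\rho_i$ be the graph distance from $i$ to $\mathcal T$. In the variational equation substitute $h_i=\kappa^{\rho_i}\delta_i$. This gives
$$\dot h_i=\big(Df_i+O(\kappa)\big)h_i+\sum_{j\ne i,\ a_{ij}\neq0}\kappa^{1+\rho_i-\rho_j}a_{ij}\,b_i\,Dc_j\,h_j.$$
All exponents are nonnegative. So the observability matrix of this system is analytic in $(x,\kappa)$, including at $\kappa=0$. For $\kappa\ne0$ it differs from that of (8) by a column scaling.

At $\kappa=0$, the signals $\sigma_i=Dc_i\,h_i$ satisfy a system of the form (3), ordered by depth, with $\mathcal T$ as the index $0$. The parameter of node $i$ is its initial state $x_i$. We restrict it to the dense open set where $b_i\ne0$ and the isolated node satisfies the rank condition, and we fix it there for $i\in\mathcal T$. The space $V_i(x_i)$ consists of the complexified output variations of the isolated node. For an edge $j\to i$ with $\rho_j=\rho_i+1$, the initial kernel is the output variation caused by the perturbation $a_{ij}b_i(x_i)$. It is a nonzero element of $V_i(x_i)$.

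These families are movable. Given $U$, take $P$ from Lemma 1, multiplied by its conjugate to make it real. By filter-observability and analyticity, some allowed $x_i$ has no nonzero solution of $P(\partial)v=0$ in $V_i(x_i)$. Moving $x_i$ along its trajectory shifts $V_i(x_i)$. By Lemma 1, some arbitrarily small shift meets $U$ trivially.

Lemma 2 now gives a state $x$ at which a maximal minor is nonzero for $\kappa=0$. As a function of $\kappa$, this minor has a discrete zero set. For every other $\kappa\ne0$ it is a nonzero analytic function of $x$.

2) Let $P$ violate Definition 2. At every state, each leaf has a nonzero perturbation whose output variation solves $P(d/dt)v=0$. With more than $\deg P$ leaves, a nontrivial combination of these variations is zero. The corresponding perturbation of the leaves has no first-order effect on the center. $\square$

## VII. Illustrative Examples

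First consider the strongly connected network with $n\ge4$ and linear part
$$\dot x_1=-x_1+x_n,\quad\dot x_2=-x_2+x_n,\quad\dot x_3=-x_3+x_1+x_2,\quad\dot x_i=-x_i+x_{i-1}\ \ (i\ge4).$$
Let $z=x_1$, and add nonlinear self-dynamics as in case (A).

If nodes 1 and 2 are linear, the span of $e_1-e_2$ is invariant under $A$ and all $M_p$. Blocking $\{1,2\}$ then protects $z$, even when every other node is nonlinear.

Now let node 2 be nonlinear, with any $w_{22}\ne0$. If some vector of $\mathcal H$ has $v_2\ne0$, then $e_2\in\mathcal H$. Applying $A+I$ repeatedly gives $e_3,\dots,e_n$ and $e_1+e_2$, so $\mathcal H=\mathbb R^n$. Otherwise $v_2=0$ on $\mathcal H$. Invariance then gives $v_n=0,\dots,v_3=0$ and finally $v_1=0$. So $z$ is protected only if all $n$ nodes are blocked. One nonlinear term, at a node other than the target, raises the optimum from $2$ to $n$.

Next consider the FitzHugh–Nagumo network
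$$\dot v_i=v_i-\tfrac13v_i^3-r_i+\sum_ja_{ij}v_j+u_i,\qquad\dot r_i=c_iv_i-d_ir_i.$$
Suppose one voltage is measured and every neuron has a path to it. This is case (A), with the recovery variables $r_i$ as linear nodes. The exposure rule makes every voltage a sensor, and the voltage equations then give $\mathcal H=\{0\}$. One voltage therefore determines almost every state up to countably many alternatives, for all parameter values. This includes identical neurons with equal all-to-all coupling.

## VIII. Conclusion

For networks satisfying Assumption 1, and for every choice of weights, the generic unobservable directions form a constant subspace given by the exposure rule. Functional privacy therefore reduces to a linear test, and minimum blocking is tractable under the same spectral assumptions as in the linear case. For general analytic nodes with scalar coupling signals, filter-observability is the exact condition that excludes cancellation in every network, outside a discrete set of gains.

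These results concern noise-free measurements, and they do not describe the remaining countable ambiguity. It also remains open whether Theorem 1 holds for all weights when different nodes carry unrelated meromorphic nonlinearities.
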